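\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The sharp radius for convex minimization in CAT$(\kappa)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a convex, lower semi-continuous function on a complete geodesic CAT$(\kappa)$ space, $\kappa>0$, attains its minimum if one of its nonempty sublevel sets lies within distance $\pi/(2\sqrt{\kappa})$ of a point of its domain. In spaces of finite dimension the same holds with $\pi/\sqrt{\kappa}$. No local compactness is assumed, and both constants are optimal. As a consequence, in spaces of diameter at most $\pi/(2\sqrt{\kappa})$ the proximal point algorithm $\Delta$-converges for every proper, convex and lower semi-continuous function. Under any larger bound on the diameter this fails, even for functions that have a minimum point.
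\end{abstract}

\section{Introduction}

In a Hilbert space, a convex, lower semi-continuous function with a nonempty bounded sublevel set has a minimum point, and the proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} converges weakly to such a point. Both facts remain true in complete CAT$(0)$ spaces. Existence holds because a decreasing family of nonempty, bounded, closed and convex sets has a common point (see \cite{Bac14}), and convergence is due to Ba\v{c}\'{a}k \cite{Bac13}.

In CAT$(\kappa)$ spaces with $\kappa>0$, proximal methods were studied by Ohta and P\'{a}lfia \cite{OhtPal15}, and Kimura and Kohsaka \cite{KimKoh16} found a resolvent adapted to this geometry. It is defined in complete spaces in which all distances are smaller than $\pi/(2\sqrt{\kappa})$, called admissible spaces. Esp\'{i}nola and Nicolae \cite{EspNic16} and, independently, Kimura and Kohsaka \cite{KimKoh17} proved that the resulting algorithm $\Delta$-converges provided that a minimum point exists. Existence is obtained in \cite{EspNic16} when some minimizing sequence has asymptotic radius less than $\pi/(2\sqrt{\kappa})$, and in \cite[Theorem 1.1]{KimKoh17} it is shown to be equivalent to two bounds of the same kind on the iterates.

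There is a good reason for these provisos: the intersection property breaks down at radius $\pi/(2\sqrt{\kappa})$. The unit vectors of $\ell^2$ with $\xi_1\ge\xi_2\ge\dots\ge0$ form a complete admissible CAT$(1)$ space, in which the closed convex sets $\{\xi_1=\dots=\xi_k\}$ have no common point. In finite dimension a little more is known. Caprace and Lytchak \cite[Proposition 5.3]{CapLyt10} proved the intersection property for convex sets of radius at most $\pi/(2\sqrt{\kappa})$; related estimates between radius and diameter are due to Balser and Lytchak \cite{BalLyt05}. Larger balls need not be convex, and we know of no general existence theorem for them without local compactness.

In this paper we find the exact radius up to which minimum points exist. Let $f$ be a convex, lower semi-continuous function on a complete geodesic CAT$(\kappa)$ space $X$, and suppose that a nonempty sublevel set of $f$ lies in a closed ball of radius $R$ centered in the domain of $f$. Our main result, Theorem \ref{thm-main}, says that $f$ attains its minimum if
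\[
R\le\frac{\pi}{2\sqrt{\kappa}},\qquad\text{or if}\qquad R\le\frac{\pi}{\sqrt{\kappa}}\ \text{ and }\ \dim X<\infty .
\]
In particular, the existence hypothesis in \cite{EspNic16,KimKoh17} is always satisfied, and the algorithm converges unconditionally (Theorem \ref{thm-ppa}). The main theorem also applies to infinite systems of convex inequalities and so yields saddle points. Neither constant can be increased. Theorem \ref{thm-ellipsoid} gives spaces of diameter arbitrarily close to $\pi/(2\sqrt{\kappa})$ in which existence fails, and others in which the algorithm misses the only minimum point. Theorem \ref{thm-book} shows that the second constant is optimal already in dimension two.

The proof has two ingredients. The first is that successive projections onto sublevel sets, a device going back to Sharafutdinov \cite{Sha77}, bring a point strictly closer to all sufficiently low sublevel sets. The second is an extension of the theorem of Caprace and Lytchak to every radius smaller than $\pi/\sqrt{\kappa}$ (Theorem \ref{thm-intersection}). As balls are no longer convex, we argue topologically. We apply the topological Radon theorem to a limit of geodesic averages, built like the spreading models of Brunel and Sucheston \cite{BruSuc74}.

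\section{Preliminaries}

We refer to \cite{Bri99} for geodesic spaces and CAT$(\kappa)$ spaces. In a metric space $(X,d)$, the closed ball with center $p$ and radius $r$ is denoted by $B(p,r)$. Geodesics are shortest paths, and $(1-t)x+ty$ stands for the point at distance $td(x,y)$ from $x$ on a geodesic from $x$ to $y$. If $X$ is a geodesic space, $f:X\to(-\infty,\infty]$ is {\it convex} if it is convex along every geodesic. Its {\it domain} is $\dom f=\{f<\infty\}$, it is {\it proper} if $\dom f\neq\emptyset$, and its {\it sublevel sets} are the sets $\{f\le s\}$, $s\in\mathbb{R}$. A nonempty family of sets is {\it filtering} if the intersection of any two of its members contains a member.

Multiplying the metric by $\sqrt{\kappa}$ turns a CAT$(\kappa)$ space into a CAT$(1)$ space. We therefore take $\kappa=1$ in this section and in all proofs. In a CAT$(1)$ space, two points at distance less than $\pi$ are joined by a unique geodesic, which depends continuously on them. A set is {\it $\pi$-convex} if it contains this geodesic whenever it contains the endpoints. For general $\kappa$ the term refers to the rescaled metric. If the triangle with vertices $x,y,z$ has perimeter less than $2\pi$ and $c=d(y,z)>0$, comparison with the sphere gives
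\begin{equation}\label{ineq-cat}
\cos d(x,(1-t)y+tz)\ge\frac{\sin((1-t)c)}{\sin c}\cos d(x,y)+\frac{\sin(tc)}{\sin c}\cos d(x,z).
\end{equation}
Let $X$ be complete, $C\subseteq X$ closed and $\pi$-convex, and $d(y,C)<\pi/2$. Then $y$ has a unique nearest point $y'$ in $C$, and
\begin{equation}\label{ineq-proj}
\cos d(y,w)\le\cos d(y,y')\cos d(y',w)\qquad\text{for all }w\in C\text{ with }d(y,w)<\pi/2
\end{equation}
(see \cite[Proposition 3.5]{EspFer09}; the inequality follows from \eqref{ineq-cat} on the geodesic from $y'$ to $w$ by letting $t\searrow0$).

The examples will use the following standard facts (see \cite[Part II]{Bri99} and \cite{AleKapPet24}). A complete Riemannian manifold with sectional curvature at most $1$ and injectivity radius at least $\pi$ is CAT$(1)$. Completions and products of CAT$(1)$ spaces are CAT$(1)$. By Reshetnyak's theorem, so is the space obtained by gluing two complete CAT$(1)$ spaces along isometric closed $\pi$-convex subsets.

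The {\it asymptotic radius} of a sequence $(x_n)$ is the infimum of the function $y\mapsto\limsup_n d(y,x_n)$, and its {\it asymptotic center} is the set where this infimum is attained. The sequence {\it $\Delta$-converges} to $x$ if every subsequence has asymptotic center $\{x\}$. In a complete CAT$(1)$ space, a sequence of asymptotic radius less than $\pi/2$ is $\Delta$-convergent provided that $(d(u,x_n))$ converges whenever $u$ is the $\Delta$-limit of a subsequence (see \cite[Proposition 3.1]{KimSaeYot13} or \cite[Lemma 2.4]{KimKoh17}).

The {\it dimension} $\dim X$ of a complete CAT$(1)$ space is the supremum of the covering dimensions of its compact subsets. It equals the geometric dimension of Kleiner \cite[Theorem A]{Kle99}. Spaces of finite dimension, such as trees and buildings, need not be locally compact. Given a nonprincipal ultrafilter $\omega$ on $\mathbb{N}$, the {\it ultrapower} $X^\omega$ consists of the bounded sequences in $X$ with the distance $\lim_\omega d(x_\nu,y_\nu)$, where sequences at distance zero are identified. It is a complete CAT$(1)$ space and $\dim X^\omega\le\dim X$ \cite[Lemma 11.1]{Lyt05}.

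Let $\Sigma^m=\{(t_0,\dots,t_m)\mid t_j\ge0,\ \sum_j t_j=1\}$. The topological Radon theorem \cite{BajBar79} states that every continuous map $\Sigma^{m+1}\to\mathbb{R}^m$ takes the same value at two points with disjoint supports. By the Menger--N\"{o}beling theorem \cite{HurWal41}, a compact metric space of dimension at most $n$ embeds in $\mathbb{R}^{2n+1}$. Together these facts give:
\begin{itemize}
\item[(R)] If $\dim X\le n$, then every continuous map $\Sigma^{2n+2}\to X^\omega$ takes the same value at two points with disjoint supports.
\end{itemize}

We end this section with two elementary lemmas. The first is well known (compare \cite[Corollary 3.6]{EspFer09}).

\begin{lemma}\label{lemma-small}
Let $\mathcal{C}$ be a filtering family of closed $\pi$-convex sets in a complete CAT$(1)$ space. If $r=\sup_{C\in\mathcal{C}}d(y,C)<\pi/2$ for some point $y$, then $\bigcap\mathcal{C}\ne\emptyset$.
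\end{lemma}
\begin{proof}
Let $y_C$ be the point of $C$ nearest to $y$. For $C'\subseteq C$, \eqref{ineq-proj} gives $\cos d(y_C,y_{C'})\ge\cos r/\cos d(y,C)$. Hence $(y_C)$ is a Cauchy net, and its limit lies in every member of $\mathcal{C}$.
\end{proof}

\begin{lemma}\label{lemma-cone}
For every $r\in(0,\pi)$ there is $L>0$ such that, in any CAT$(1)$ space,
\[
d\big((1-t)q+tx,(1-t)q+tx'\big)\le L\,t\,d(x,x')\qquad\text{for all }x,x'\in B(q,r),\ t\in[0,1].
\]
\end{lemma}
\begin{proof}
The left-hand side is at most $2tr$, which settles the case $d(x,x')\ge\pi-r$. Otherwise the triangle $q,x,x'$ has perimeter less than $2\pi$. In its comparison triangle, the side opposite to $\overline{q}$ lies in $B(\overline{q},r')$, where $r'=(\pi+r)/2$. On this spherical ball, the differential of $\overline{x}\mapsto(1-t)\overline{q}+t\overline{x}$ has norm at most $tr'/\sin r'$. The CAT$(1)$ inequality concludes the proof.
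\end{proof}

\section{Main results}

We begin with the intersection property in finite dimension. Let $X$ be a complete CAT$(1)$ space and $r\in(0,\pi)$. Consider a finite or infinite sequence of $\pi$-convex sets $C_k$ and points $p_k$ such that
\begin{equation}\label{cond-chain}
p_k\in C_k,\qquad C_{k+1}\subseteq C_k\cap B(p_k,r).
\end{equation}
To each finitely supported probability measure $a$ on the set of indices we assign a point $\beta(a)\in C_{\min\supp a}$, by induction on the size of the support. For a Dirac measure let $\beta(\delta_k)=p_k$. Otherwise write $a=(1-t)\delta_k+ta'$, where $k=\min\supp a$ and $a'$ is supported on larger indices, and let
\[
\beta(a)=(1-t)p_k+t\beta(a').
\]
This is well defined because $\beta(a')\in C_{k+1}\subseteq C_k\cap B(p_k,r)$. For $I=\{i_0<\dots<i_m\}$ and $t\in\Sigma^m$ put $\beta_I(t)=\beta(\sum_jt_j\delta_{i_j})$.

The map $\beta_I$ is Lipschitz, with a constant $L_m$ that depends only on $m$ and $r$. Indeed, let $I'=I\setminus\{i_0\}$. For $s,t\in\Sigma^m$ with $s_0,t_0<1$, let $t'=(t_1,\dots,t_m)/(1-t_0)$ and define $s'$ likewise. Then $(1-t_0)\|t'-s'\|_1\le\|t-s\|_1$, so Lemma \ref{lemma-cone} and induction give
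\[
d(\beta_I(t),\beta_I(s))\le r|t_0-s_0|+L(1-t_0)\,d(\beta_{I'}(t'),\beta_{I'}(s'))\le(r+LL_{m-1})\|t-s\|_1 .
\]
If $t_0=1$ or $s_0=1$, the distance is at most $r|t_0-s_0|$.

\begin{lemma}\label{lemma-radon}
Suppose that $\dim X<\infty$ and that \eqref{cond-chain} holds for all $k\ge1$. Then
\[
\inf\{d(\beta(a),\beta(b))\mid\max\supp a<\min\supp b\}=0 .
\]
\end{lemma}
\begin{proof}
For $I\subseteq\mathbb{N}$ with $m+1$ elements and $s,t\in\Sigma^m$, let $D_I(s,t)=d(\beta_I(s),\beta_I(t))$. For fixed $m$, these functions form a totally bounded subset of $C(\Sigma^m\times\Sigma^m)$, by the Arzel\`{a}--Ascoli theorem. Given $m$ and $\eta>0$, Ramsey's theorem thus shows that every infinite set of indices has an infinite subset on whose $(m+1)$-element subsets the functions $D_I$ differ by at most $\eta$. A diagonal argument yields an infinite set $M\subseteq\mathbb{N}$ such that, for every $m$, the functions $D_I$ with $I\subseteq M$ and $|I|=m+1$ converge uniformly as $\min I\to\infty$.

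Let $a,b$ be finitely supported probability measures on $\mathbb{Q}$. Choose a set of $m+1$ rationals containing both supports. Listing it in increasing order, regard $a$ and $b$ as points of $\Sigma^m$, and put
\[
D(a,b)=\lim_{I\subseteq M,\ \min I\to\infty}D_I(a,b).
\]
Zero weights have no effect on $\beta$, so the choice of the set does not matter. It follows that $D$ is a pseudometric. Moreover, $D(a,b)$ is unchanged if $a$ and $b$ are transported by one and the same strictly increasing map $\supp a\cup\supp b\to\mathbb{Q}$. We refer to this as order invariance.

Let $n=\dim X$ and take sets $I_\nu\subseteq M$ with $2n+3$ elements and $\min I_\nu\to\infty$. The map $t\mapsto(\beta_{I_\nu}(t))_\nu$ from $\Sigma^{2n+2}$ to $X^\omega$ is Lipschitz. By (R), there are measures $a,b$ with disjoint supports and $D(a,b)=0$. These supports may be interlaced, and it remains to separate them.

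Let $q_1<\dots<q_l$ be the atoms of $a$ and $\alpha_1,\dots,\alpha_l$ their weights. For a strictly increasing $l$-tuple $u$ of rationals write $a[u]=\sum_j\alpha_j\delta_{u_j}$. Fix $j$, and let $a'$ arise from $a$ by moving $q_j$ to the right without reaching another atom of $a$ or $b$. Since $q_j\notin\supp b$, order invariance gives $D(a',b)=D(a,b)=0$, and hence $D(a,a')=0$. By order invariance again, $D(a[u],a[u'])=0$ whenever the increasing tuples $u$ and $u'$ differ only in the $j$-th entry. This is true for every $j$.

Now take tuples $u,v$ with $u_l<v_1$. We can pass from $u$ to $v$ by changing one entry at a time, starting with the last, and all intermediate tuples are increasing. Therefore $D(a[u],a[v])=0$. By the definition of $D$, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm-intersection}
Let $(X,d)$ be a complete CAT$(\kappa)$ space of finite dimension with $\kappa>0$, and let $0<r<\pi/\sqrt{\kappa}$. Suppose $\mathcal{C}$ is a filtering family of nonempty, closed and $\pi$-convex sets such that every $C\in\mathcal{C}$ has a point $q$ for which $B(q,r)$ contains a member of $\mathcal{C}$. Then $\bigcap\mathcal{C}\neq\emptyset$.
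\end{theorem}
\begin{proof}
Assume that the intersection is empty. By Lemma \ref{lemma-small}, the open sets $\{d(\cdot,C)>1\}$, $C\in\mathcal{C}$, cover $X$. As $\mathcal{C}$ is filtering, every compact set lies in one of them.

We construct sets $C_k\in\mathcal{C}$ and points $p_k$ satisfying \eqref{cond-chain}, starting from any $C_1\in\mathcal{C}$. Given $C_k$, choose $p_k\in C_k$ so that $B(p_k,r)$ contains a member of $\mathcal{C}$. The set $K_k=\beta_{\{1,\dots,k\}}(\Sigma^{k-1})$ is now defined and compact. So we can choose $C_{k+1}\in\mathcal{C}$ inside $C_k\cap B(p_k,r)$ and at distance at least $1$ from $K_k$. If $k=\max\supp a<\min\supp b$, then $\beta(a)\in K_k$ and $\beta(b)\in C_{k+1}$. Thus $d(\beta(a),\beta(b))\ge1$, which contradicts Lemma \ref{lemma-radon}.
\end{proof}

\begin{remark}
The hypothesis holds if each $C\in\mathcal{C}$ lies in a ball of radius $r$ centered in $C$. The value $r=\pi/\sqrt{\kappa}$ is not allowed, as the tails of a sequence of points at mutual distance $\pi/\sqrt{\kappa}$ show.
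\end{remark}

Thus both Lemma \ref{lemma-small} and Theorem \ref{thm-intersection} fail at their critical radii. For sublevel sets of convex functions, the next lemma takes us strictly below these radii.

Let $X$ be a complete geodesic CAT$(1)$ space and $\mathcal{F}$ a nonempty family of convex, lower semi-continuous functions on $X$, all with the same domain $\Omega$. We call $\mathcal{F}$ {\it finitely solvable} if any finite number of the inequalities $f\le0$, $f\in\mathcal{F}$, have a common solution. In this case the sets
\[
\{\max(f_1,\dots,f_k)\le\delta\},\qquad f_1,\dots,f_k\in\mathcal{F},\ \delta>0,
\]
form a filtering family $\mathcal{C}$ of nonempty, closed and $\pi$-convex subsets of $\Omega$. Its intersection is the set of solutions of the whole system. Define
\[
\rho(y)=\inf_{C\in\mathcal{C}}\ \sup_{x\in C}d(y,x).
\]

\begin{lemma}\label{lemma-descent}
If $C\in\mathcal{C}$, $y\in\Omega\setminus C$ and $\rho(y)\le\pi$, then there is $q\in C$ with $\rho(q)<\rho(y)$.
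\end{lemma}
\begin{proof}
Write $C=\{g\le\delta\}$ with $g=\max(f_1,\dots,f_k)$, so that $\delta<g(y)<\infty$, and let $S=\{g\le g(y)-\delta/8\}$. Since $\mathcal{C}$ is filtering and $\rho(y)<4$, the infimum defining $\rho(y)$ can be restricted to the members $C'$ contained in $\{g\le\delta/2\}\cap B(y,4)$. Let $x$ belong to such a set $C'$, and let $w=\frac34y+\frac14x$. Then
\[
d(y,w)\le1\qquad\text{and}\qquad g(w)\le g(y)-\tfrac14\big(g(y)-\delta/2\big)\le g(y)-\delta/8 .
\]
Hence $w\in S$, and $y$ has a nearest point $y'\ne y$ in $S$. By \eqref{ineq-proj}, $d(y',w)\le d(y,w)$ and
\[
d(y,w)-d(y',w)\ge\cos d(y',w)-\cos d(y,w)\ge\left(\frac{1}{\cos d(y,y')}-1\right)\cos1=:\eta>0 .
\]
Therefore $d(y',x)\le d(y',w)+d(w,x)\le d(y,x)-\eta$. As $y'$ and $\eta$ depend neither on $x$ nor on $C'$, we get $\rho(y')\le\rho(y)-\eta$. Also $g(y')\le g(y)-\delta/8$, so finitely many repetitions of this step lead to a point of $C$.
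\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $(X,d)$ be a complete geodesic CAT$(\kappa)$ space with $\kappa>0$. Put $R=\pi/\sqrt{\kappa}$ if $X$ has finite dimension, and $R=\pi/(2\sqrt{\kappa})$ otherwise.
\begin{itemize}
\item[(i)] Let $f:X\to(-\infty,\infty]$ be convex and lower semi-continuous, and let $p\in\dom f$. If $B(p,R)$ contains a nonempty sublevel set of $f$, then $f$ attains its minimum. In particular, if $\diam(X)\le R$, then every proper, convex and lower semi-continuous function on $X$ attains its minimum.
\item[(ii)] Let $\mathcal{F}$ be a finitely solvable family of convex, lower semi-continuous functions with the same domain $\Omega$, and let $p\in\Omega$. If $\{f_0\le\delta_0\}\subseteq B(p,R)$ for some $f_0\in\mathcal{F}$ and $\delta_0>0$, then there is $z\in X$ with $f(z)\le0$ for all $f\in\mathcal{F}$.
\end{itemize}
\end{theorem}
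\begin{proof}
We start with (ii). In the notation above, $\rho(p)\le R\le\pi$. If $p\in\bigcap\mathcal{C}$, we are done. Otherwise Lemma \ref{lemma-descent} provides $y\in\Omega$ with $\rho(y)<R$.

Suppose $R=\pi/2$. Any two members of $\mathcal{C}$ meet, so $d(y,C)\le\rho(y)<\pi/2$ for all $C\in\mathcal{C}$, and Lemma \ref{lemma-small} applies.

Suppose $R=\pi$ and $\dim X<\infty$, and fix $r$ with $\rho(y)<r<\pi$. Every $C\in\mathcal{C}$ has a point $q$ with $\rho(q)\le\rho(y)$: take $q=y$ if $y\in C$, and use Lemma \ref{lemma-descent} if not. Then $B(q,r)$ contains a member of $\mathcal{C}$, and Theorem \ref{thm-intersection} applies.

For (i), let $\emptyset\ne\{f\le s_0\}\subseteq B(p,R)$. If $s_0=\inf f$, there is nothing to prove. Otherwise apply (ii) to the family $\{f-s\mid s\in\mathbb{R},\ s>\inf f\}$.
\end{proof}

Part (ii) can take the place of weak compactness. For example, the classical argument of Fan \cite{Fan53} now produces saddle points.

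\begin{corollary}
Let $X$ and $Y$ be complete geodesic CAT$(\kappa)$ spaces with $\kappa>0$. Suppose each of them equals a closed ball of the radius $R$ assigned to it in Theorem \ref{thm-main}. If $H:X\times Y\to\mathbb{R}$ is convex and lower semi-continuous in the first variable, and concave and upper semi-continuous in the second, then $H$ has a saddle point.
\end{corollary}
\begin{proof}
The function $y\mapsto\inf_xH(x,y)$ is concave and upper semi-continuous. By Theorem \ref{thm-main}(i), it is real-valued and attains its maximum $v$ at some $y^*$. Let $s>v$ and $y_1,\dots,y_k\in Y$. The set of all $u\in\mathbb{R}^k$ for which the system $H(x,y_i)\le u_i$, $1\le i\le k$, has a solution is convex. If it missed $(-\infty,s)^k$, separation would give weights $\alpha_i\ge0$ with sum $1$ such that $\sum_i\alpha_iH(\cdot,y_i)\ge s$. By concavity, an iterated geodesic combination $y$ of the points $y_i$ would satisfy $H(\cdot,y)\ge s>v$, which is impossible. So the family $\{H(\cdot,y)-s\mid y\in Y,\ s>v\}$ is finitely solvable. Theorem \ref{thm-main}(ii) gives $x^*$ such that $H(x^*,y)\le v\le H(x,y^*)$ for all $x$ and $y$.
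\end{proof}

We turn to the proximal point algorithm. Let $X$ be a complete geodesic CAT$(\kappa)$ space of any diameter, and $f$ a proper, convex and lower semi-continuous function. We use the penalty of \cite{KimKoh16,EspNic16},
\[
\Psi_x(y)=\frac1\kappa\,\psi\big(\cos(\sqrt{\kappa}d(x,y))\big),\qquad\psi(h)=\frac1h-h,
\]
and set $\Psi_x(y)=\infty$ if $d(x,y)\ge\pi/(2\sqrt{\kappa})$. Given $x_0\in\dom f$ and positive numbers $\lambda_n$, let
\begin{equation}\label{alg-ppa}
x_{n+1}=J_{\lambda_n}(x_n),\qquad J_\lambda(x)=\argmin_{y\in X}\left[f(y)+\frac1\lambda\Psi_x(y)\right].
\end{equation}
To see that $J_\lambda(x)$ is well defined for $x\in\dom f$, let $\kappa=1$. The ball $B(x,\pi/2)$ is $\pi$-convex by \eqref{ineq-cat}, and two of its points at distance $\pi$ are joined by a geodesic through $x$. So it is a complete geodesic CAT$(1)$ space. By \eqref{ineq-cat} again, $\cos d(x,\cdot)$ is concave on this ball, and strictly so where it is positive. Hence $f+\Psi_x/\lambda$ is convex and lower semi-continuous on the ball, and strictly convex on its domain. By Theorem \ref{thm-main} it has exactly one minimum point.

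Once existence is available, the argument of \cite{EspNic16,KimKoh17} gives the following result.

\begin{theorem}\label{thm-ppa}
Let $(X,d)$ be a complete geodesic CAT$(\kappa)$ space with $\kappa>0$, let $f:X\to(-\infty,\infty]$ be convex and lower semi-continuous, and let $x_0\in\dom f$. Suppose that $\diam(X)\le\pi/(2\sqrt{\kappa})$ or, more generally, that $f$ has the same infimum on $B(x_0,\pi/(2\sqrt{\kappa}))$ as on $X$. If $\sum_n\lambda_n=\infty$, then the sequence \eqref{alg-ppa} $\Delta$-converges to a minimum point of $f$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm-main} applied to $B(x_0,\pi/2)$, this ball contains a minimum point $z_0$ of $f$. If some $x_n$ is a minimum point, the sequence is constant from there on, so assume that this never happens.

Let $z$ be any minimum point with $a=d(z,x_n)\le\pi/2$, and put $b=d(x_n,x_{n+1})<\pi/2$ and $c=d(z,x_{n+1})\in(0,\pi)$. Comparing $x_{n+1}$ with $(1-t)x_{n+1}+tz$ in \eqref{alg-ppa} and using \eqref{ineq-cat}, we get for small $t>0$
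\[
t\lambda_n\big(f(x_{n+1})-f(z)\big)\le\psi\left(\frac{\sin((1-t)c)\cos b+\sin(tc)\cos a}{\sin c}\right)-\psi(\cos b).
\]
Differentiation at $t=0$ gives, as in \cite[Lemma 3.1]{EspNic16},
\[
0<\lambda_n\big(f(x_{n+1})-f(z)\big)\le\frac{c}{\sin c}\left(1+\frac{1}{\cos^2b}\right)(\cos b\cos c-\cos a).
\]
In particular $b<a$ and $c<a$. For $z=z_0$ and $n\ge1$, the numbers $a,b,c$ are thus at most $d(z_0,x_1)<\pi/2$. So there is a constant $K$ such that
\[
\lambda_n\big(f(x_{n+1})-f(z_0)\big)\le K\big(\cos d(z_0,x_{n+1})-\cos d(z_0,x_n)\big),\qquad n\ge1 .
\]
The right-hand side is summable and $(f(x_n))$ is nonincreasing, whence $f(x_n)\to f(z_0)$.

Let $u$ be the $\Delta$-limit of a subsequence $(x_{n_i})$, so that $\limsup_id(u,x_{n_i})<\pi/2$. For $s>f(z_0)$, \eqref{ineq-proj} shows that the point of $\{f\le s\}$ nearest to $u$ also belongs to the asymptotic center of $(x_{n_i})$, and so equals $u$. Thus $u$ is a minimum point. By the previous paragraph, $(d(u,x_n))$ is eventually decreasing. The criterion recalled in Section 2 completes the proof.
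\end{proof}

\begin{remark}
In an admissible space the resolvent is defined at every point and takes values in $\dom f$, so $x_0$ may be arbitrary. Theorem \ref{thm-main} shows that the equivalent conditions of \cite[Theorem 1.1]{KimKoh17} always hold. It also removes the boundedness hypothesis from \cite[Theorem 3.5]{EspNic16}, because $d(x,J_\lambda x)\le d(x,z)$ for any minimum point $z$. Hence, in such a space, $J_\lambda x$ always converges in the metric to a minimum point as $\lambda\to\infty$.
\end{remark}

We show next that the constant $\pi/(2\sqrt{\kappa})$ is optimal in Theorems \ref{thm-main} and \ref{thm-ppa}. The example lives on an ellipsoid in $\ell^2$, of the kind used by Grossman \cite{Gro65} in connection with the Hopf--Rinow theorem. Quotients of powers were used by Kendall \cite{Ken91} to construct convex functions in positive curvature.

\begin{theorem}\label{thm-ellipsoid}
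Let $\kappa>0$ and $\eps>0$. There exist a complete geodesic CAT$(\kappa)$ space $X$ with $\diam(X)\le\pi/(2\sqrt{\kappa})+\eps$, a nonempty closed convex set $X^0\subseteq X$, and a $1$-Lipschitz function $f:X\to[0,\infty)$, affine along geodesics, such that:
\begin{itemize}
\item[(i)] the restriction of $f$ to $X^0$ does not attain its minimum;
\item[(ii)] $f$ has exactly one minimum point $z$ in $X$, but for any $x_0\in X^0$ and any $(\lambda_n)$, no subsequence of \eqref{alg-ppa} $\Delta$-converges to $z$.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume $\eps<1$. Choose $\gamma\in(0,1)$ with $\pi/(2\gamma)<\pi/2+\eps$. Let $\ell$ be a quarter of the perimeter of the ellipse $\gamma^2s^2+\gamma t^2=1$, so that $\pi/(2\sqrt{\gamma})<\ell<\pi$. Choose numbers $\gamma^2=b_0<b_1<b_2<\dots<\gamma$ and $h>0$ such that
\begin{equation}\label{eq-param}
\frac{\pi}{2\sqrt{b_1}}+h<\ell\qquad\text{and}\qquad\frac{\pi}{2\gamma}+h\le\frac\pi2+\eps .
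\end{equation}

{\it The ambient space.} For $\xi=(\xi_i)_{i\ge0}\in\ell^2$ let $A\xi=(b_i\xi_i)_{i\ge0}$, and put
\[
E=\{\xi\mid\langle A\xi,\xi\rangle=1\},\qquad Z=\{\xi\in E\mid\xi_i\ge0\text{ for all }i\ge1\}.
\]
For even $N\ge2$, let $E_N=\{\xi\in E\mid\xi_i=0\text{ for }i>N\}$, with its Riemannian distance $d_N$. Its normal curvature at $\xi$ in a unit direction $v$ is $\langle Av,v\rangle/\|A\xi\|$. This lies in $(0,1]$ because $\|A\xi\|\ge\gamma$, so the sectional curvatures lie in $(0,1]$ too. By Klingenberg's theorem \cite{Kli59}, a compact simply connected manifold of even dimension with such curvatures has injectivity radius at least $\pi$. Thus $E_N$ is CAT$(1)$.

Replacing $\xi_i$ by $-\xi_i$ or by $|\xi_i|$ preserves lengths of paths. By uniqueness of geodesics we obtain:
\begin{itemize}
\item[(S)] If $\xi_i=0$, respectively $\xi_i\ge0$, at both ends of a geodesic of length less than $\pi$, then the same holds along the geodesic.
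\end{itemize}
Hence the metrics $\min(d_N,\pi)$ are restrictions of a single metric $d$, which makes $\bigcup_N(Z\cap E_N)$ a CAT$(1)$ space. The map $A^{-1/2}$ takes the unit sphere onto $E$, so
\[
\|\xi-\zeta\|\le d_N(\xi,\zeta)\le\gamma^{-1}\arccos\langle A\xi,\zeta\rangle .
\]
The completion of this union is therefore $Z$, with the topology of $\ell^2$, and $(Z,d)$ is a complete CAT$(1)$ space. For $\xi\in Z$ and large $N$, let $\xi^N\in Z\cap E_N$ be obtained by truncating and rescaling $\xi$. If $d(\xi,\zeta)<\pi$, the geodesic from $\xi$ to $\zeta$ is the limit of the geodesics from $\xi^N$ to $\zeta^N$. By (S), the closed sets $Z^+=Z\cap\{\xi_0\ge0\}$ and $Z^0=Z\cap\{\xi_0=0\}$ are $\pi$-convex. With $e=(1/\gamma,0,0,\dots)$ we have
\begin{equation}\label{eq-dist}
\diam(Z^+)\le\frac{\pi}{2\gamma},\qquad\diam(Z^0)\le\frac{\pi}{2\sqrt{b_1}},\qquad d(e,Z^0)\ge\ell .
\end{equation}
The first two bounds follow by applying $A^{-1/2}$ to great-circle arcs. For the third, the map $\xi\mapsto\big(\xi_0,(\sum_{i\ge1}b_i\xi_i^2/\gamma)^{1/2}\big)$ does not increase lengths and takes $E$ into the ellipse above. It sends $e$ and $Z^0$ to two consecutive vertices.

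{\it A convex function.} For $i\ge1$ let $q_i=b_i/(b_{i+1}-b_i)$, and define $G_i$ on $[0,\infty)^2$ by
\[
G_i(u,v)=\frac{u^{q_i+1}}{v^{q_i}}\quad(v>0),\qquad G_i(0,0)=0,\qquad G_i(u,0)=\infty\quad(u>0).
\]
This function is convex, lower semi-continuous and positively homogeneous of degree one. We claim that $g_i(\xi)=G_i(\xi_i,\xi_{i+1})$ satisfies
\begin{equation}\label{eq-gi}
g_i((1-t)\xi+t\zeta)\le(1-t)g_i(\xi)+tg_i(\zeta)\qquad\text{for }\xi,\zeta\in Z,\ d(\xi,\zeta)<\pi,\ t\in(0,1).
\end{equation}
By homogeneity, $g_i(\xi^N)\to g_i(\xi)$. By lower semi-continuity, it is then enough to consider $\xi,\zeta\in Z\cap E_N$ with $N>i$.

The geodesic $c$ from $\xi$ to $\zeta$ satisfies $c''=-\mu Ac$ for a smooth real function $\mu$. So its coordinates $u=c_i$ and $v=c_{i+1}$ are nonnegative solutions of $u''=-\mu b_iu$ and $v''=-\mu b_{i+1}v$. Each of them either vanishes identically, or is positive in the interior and has at most simple zeros at the ends. If $u\equiv0$, then \eqref{eq-gi} is trivial. If $v\equiv0$ and $u\not\equiv0$, then by (S) the right-hand side is infinite. In the remaining case, convexity of $G_i$ gives in the interior
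\[
(g_i\circ c)''\ge\partial_uG_i\,u''+\partial_vG_i\,v''=\mu\big(q_ib_{i+1}-(q_i+1)b_i\big)G_i=0 .
\]
At each end, $g_i\circ c$ is either infinite or continuous, since $u/v$ stays bounded near a common simple zero. This proves \eqref{eq-gi}.

The function $g=\sum_{i\ge1}2^{-i-q_i}g_i$ is lower semi-continuous on $Z$, satisfies \eqref{eq-gi}, and vanishes only at $\pm e$. Let $\zeta\in Z^0$ be proportional to $(0,\dots,0,1,\frac12,\frac14,\dots)$, with the entry $1$ at the index $k\ge1$. Then $g_i(\zeta)=0$ for $i<k$, and $g_i(\zeta)=2^{q_i}\zeta_i\le2^{q_i}/\gamma$ for $i\ge k$. So $g(\zeta)\le2^{1-k}/\gamma$. Thus $g$ is positive on $Z^0$ and has infimum $0$ there.

{\it Conclusion.} The set $W=\{(\xi,s)\in Z\times[0,h]\mid g(\xi)\le s\}$ is closed and $\pi$-convex in the CAT$(1)$ space $Z\times[0,h]$. Let
\[
X=W\cap\{\xi_0\ge0\},\qquad X^0=W\cap\{\xi_0=0\},\qquad f(\xi,s)=s .
\]
By \eqref{eq-param} and \eqref{eq-dist}, $X$ is a complete CAT$(1)$ space of diameter at most $\pi/2+\eps<\pi$, hence geodesic. Statement (i) is clear, and $z=(e,0)$ is the only minimum point of $f$ in $X$.

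Suppose that $x\in X^0$ and $y=J_\lambda x\notin X^0$. Let $\overline{y}\in W$ arise from $y$ by changing the sign of $\xi_0$. Then $\overline{y}\neq y$ and $d(x,\overline{y})=d(x,y)<\pi/2$. The midpoint of $y$ and $\overline{y}$ is fixed by this reflection, so it lies in $X^0$. It has the same value of $f$ as $y$ and, by \eqref{ineq-cat}, it is strictly closer to $x$. This contradicts the definition of $y$. So a sequence \eqref{alg-ppa} that starts in $X^0$ stays there, and
\[
d(x_0,x_n)\le\diam(X^0)<\ell\le d(z,x_n)\qquad\text{for all }n .
\]
Hence $z$ is not in the asymptotic center of any subsequence.
\end{proof}

\begin{remark}
The condition $p\in\dom f$ cannot be dropped from Theorem \ref{thm-main}. For $\kappa=1$, the spherical join of $X^0$ with a point $p$ is a complete geodesic CAT$(1)$ space equal to $B(p,\pi/2)$. The function that equals $f$ on $X^0$ and $\infty$ elsewhere has no minimum point.
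\end{remark}

Finally, we show that the constant $\pi/\sqrt{\kappa}$ is optimal. The example is a book with an infinitely long spine, whose pages provide shortcuts between distant points of the spine.

\begin{theorem}\label{thm-book}
Let $\kappa>0$ and $\eps>0$. There exist a complete geodesic CAT$(\kappa)$ space $X$ of dimension two, a point $p$ with $X=B(p,\pi/\sqrt{\kappa}+\eps)$, and a convex Lipschitz function $f:X\to(0,\infty)$ with $\inf f=0$.
\end{theorem}
\begin{proof}
On the unit sphere, let $\theta$ be the longitude and $t$ the tangent of the latitude. A great circle that is not a meridian is the graph of a function $t(\theta)$ with $t''=-t$. Along it, the derivative of arc length with respect to $\theta$ is a constant multiple of $1/(1+t^2)$.

{\it The space.} Fix $K\ge\max(1,8/\eps)$. For $k\ge1$ put $T_k=2^kK$ and
\[
Q_k=\{(\theta,t)\mid k-1\le\theta\le k,\ 0\le t\le T_k\cos(\theta-k)\}.
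\]
This is a convex spherical quadrilateral contained in an open hemisphere. Since $2\cos1>1$, its side on $\theta=k$ is a proper part of a side of $Q_{k+1}$. Gluing $Q_1,\dots,Q_n$ along these sides gives the {\it page} $P_n$, on which we regard $\theta$ as a real coordinate. Take disjoint copies of $P_1,P_2,\dots$ and identify their points $(\theta,0)$ with equal $\theta$. Let $X$ be the resulting length space and $X_n$ the length space formed by the first $n$ pages. The half-line $\{t=0\}$ is the {\it spine}.

For $s\ge0$, consider the map to the sphere that keeps $t$ and replaces $\theta$ by the nearest number in $[s,s+\pi]$. It does not increase lengths. Consequently, in each of the spaces $P_n$, $X_n$ and $X$, the quadrilaterals are isometrically embedded and
\begin{equation}\label{eq-spine}
\min(\pi,|\theta-\theta'|)\le d\big((\theta,0),(\theta',0)\big)\le|\theta-\theta'| .
\end{equation}
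By Reshetnyak's theorem, $P_n$ is CAT$(1)$ and contains $P_{n-1}$ isometrically. The space $X_n$ is obtained by gluing $P_n$ to $X_{n-1}$ along the part $[0,n-1]$ of the spine. Both spaces induce on this set the metric it has in $P_{n-1}$, because folding all pages of $X_{n-1}$ onto $P_{n-1}$ does not increase lengths. By \eqref{eq-spine}, the set is $\pi$-convex in both. By induction, $X_n$ is a compact geodesic CAT$(1)$ space containing $X_{n-1}$ isometrically. Hence $X$ is a geodesic CAT$(1)$ space.

A Cauchy sequence in $X$ either has a subsequence in one page or approaches the spine. Pages are compact and the spine is complete by \eqref{eq-spine}, so $X$ is complete. As $X$ is a countable union of quadrilaterals, the sum theorem of dimension theory \cite{HurWal41} gives $\dim X=2$.

The upper boundary of a page is a staircase. It consists of the top sides of the $Q_k$ and of the segments $\{\theta=k,\ T_k\le t\le2T_k\cos1\}$. The two pieces with index $k$ lie within distance $2/T_k$ of the pole, so the whole staircase has length at most $\sum_k8/T_k\le\eps$. From $p=(0,0)$ we reach any point of a page by going up the meridian $\theta=0$, along the staircase, and down a meridian. Thus $X=B(p,\pi+\eps)$.

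{\it The function.} Put $\Lambda(\theta)=400K^2e^{2\theta}$ and define on all pages
\[
u=t^2+t-\Lambda(\theta)/2,\qquad F=e^u .
\]
Let $w=2t+1$. On $X$ we have $1\le w\le5Ke^\theta$, so $\Lambda\ge16w^2$. If a unit vector $v$ makes the angle $\alpha$ with the eastward direction, measured towards the north, then the derivative of $u$ along $v$ is
\begin{equation}\label{eq-der}
Du(v)=-\Lambda\sqrt{1+t^2}\,\cos\alpha+w(1+t^2)\sin\alpha .
\end{equation}
Since $|Du(v)|\le2\Lambda^2$ and $u\le-\Lambda/4$, the function $F$ is Lipschitz.

The numbers $c_n=F(n,0)$, $n\ge1$, decrease to $0$. Let $\chi:[0,\infty)\to[0,\infty)$ be the continuous function with $\chi(0)=0$ that has slope $1$ on $(c_1,\infty)$ and slope $1/(\Lambda(1)\cdots\Lambda(n))$ on $(c_{n+1},c_n)$. It is convex and strictly increasing, and its one-sided derivatives satisfy
\begin{equation}\label{eq-kink}
\chi'_+(c_n)=\Lambda(n)\chi'_-(c_n).
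\end{equation}
The function $f=\chi\circ F$ is Lipschitz and positive, and $f(n,0)\to0$. It remains to prove that $f$ is convex.

{\it Convexity in a quadrilateral.} Along a meridian, $t$ is a convex function of arc length, and so is $F$. Along any other great-circle arc, with primes denoting derivatives in $\theta$, convexity of $F$ means that $((1+t^2)F')'\ge0$. Here $u'=wt'-\Lambda$ and $u''=2t'^2-wt-2\Lambda$. The first identity gives $\Lambda^2\le2w^2(t'^2+u'^2)$. Using $2t\le1+t^2$, we find
\[
\frac{((1+t^2)F')'}{(1+t^2)F}=u''+u'^2+\frac{2t}{1+t^2}\,t'u'\ge\frac{t'^2+u'^2}{2}-w^2-2\Lambda\ge\frac{\Lambda^2}{4w^2}-w^2-2\Lambda\ge0 .
\]
So $F$, and hence $f$, is convex on each quadrilateral.

{\it Convexity at junctions.} Convexity along a geodesic is a local property. A geodesic of length less than $\pi$ lies in some $X_n$ and meets each quadrilateral in an interval, so it is a finite chain of great-circle arcs. Let $x$ be a junction of two arcs. Let $v_1,v_2$ be the directions in which they leave $x$, with angles $\alpha_1,\alpha_2$ as in \eqref{eq-der}. These directions are at distance at least $\pi$ in the link of $x$. We must show that $Df(v_1)+Df(v_2)\ge0$. As $\chi\circ\exp$ is convex and increasing, this holds whenever $Du(v_1)+Du(v_2)\ge0$.

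Suppose first that $x$ is not on the spine. Unless $x$ is a re-entrant corner $(k,T_k)$ of its page, a neighborhood of $x$ is isometric to a convex subset of the sphere. Then $v_2=-v_1$ and $Du(v_1)+Du(v_2)=0$. At a re-entrant corner the directions fill the arc $-\pi\le\alpha\le\pi/2$. We may then write $\alpha_1=\sigma-\tau$ and $\alpha_2=\sigma+\tau$, with $\tau\in[\pi/2,3\pi/4]$ and $\sigma\in[-\pi/2,0]$. By \eqref{eq-der},
\[
Du(v_1)+Du(v_2)=2\cos\tau\left(-\Lambda\sqrt{1+t^2}\,\cos\sigma+w(1+t^2)\sin\sigma\right)\ge0 .
\]

Suppose now that $x=(\theta,0)$. Then $Du(v)=-\Lambda(\theta)\cos\alpha+\sin\alpha$ with $\alpha\in[0,\pi]$. Call $v$ {\it terminal} if $\theta=n$ is a positive integer and $v$ leaves the spine into the page $P_n$, which ends at $x$. Any other direction is within distance $\alpha$ of the eastward direction of the spine. So if neither $v_1$ nor $v_2$ is terminal, then $\alpha_1+\alpha_2\ge\pi$. This gives $\cos\alpha_1+\cos\alpha_2\le0$ and $Du(v_1)+Du(v_2)\ge0$. If $v_1$, say, is terminal, then $\alpha_1\ge\pi/2$. Hence $Du(v_1)\ge1$, while $Du(v_2)\ge-\Lambda(n)$. By \eqref{eq-kink},
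\[
Df(v_1)+Df(v_2)\ge c_n\big(\chi'_+(c_n)-\Lambda(n)\chi'_-(c_n)\big)=0 .
\]
Thus $f$ is convex.
\end{proof}

\begin{remark}
In arbitrary dimension, $\pi/(2\sqrt{\kappa})$ is the optimal bound both for the radius and for the diameter. In finite dimension, Theorem \ref{thm-book} settles the radius only. We do not know whether a counterexample of finite dimension can have diameter arbitrarily close to $\pi/\sqrt{\kappa}$.
\end{remark}

\end{document}
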